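\documentclass[conference, 12pt, onecolumn]{ieeeconf}
\usepackage{amsfonts,amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\def\1{{\bf 1}}

\begin{document}
\title{Size-Independent Noise Ranges for Fast and Slow Mixing of Glauber Dynamics in the Non-metric Data Placement Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Glauber dynamics for the non-metric data placement problem with $n$ unit-cache agents, $k\ge2$ resources, and a finite penalty for a missing resource. Etesami bounded the mixing time by $O(n\ln\frac n\epsilon)$ for noise parameters $\beta\le\frac{k}{6nu}$, where $u$ is the largest cost of a player. We remove the dependence on $n$ from this range. Our results use a load parameter $\Gamma$ that is independent of the placement costs, with $\Gamma\le u$ for $k\ge3$ and $\Gamma\le2u$ for $k=2$. We first show that every instance mixes in $O(n\ln\frac n\epsilon)$ steps if $\beta\Gamma$ is at most a constant below $e$. We then prove polynomial mixing for every fixed $\beta\Gamma<4$, provided that the savings offered by any two agents have a sufficiently small overlap. Finally, for every fixed $\beta\Gamma>4$ we construct instances with exponential mixing time. Thus the worst-case range of fast mixing is determined within a factor of $4/e<1.48$, in terms of either $\Gamma$ or $u$, and $\beta\Gamma=4$ is the exact threshold for polynomial mixing in the limit of small overlaps.
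\end{abstract}
\begin{keywords}
Data placement; Glauber dynamics; potential games; mixing time; entropy factorization; phase transition.
\end{keywords}

\section{Introduction}

In the data placement problem, agents with limited caches must choose which resources to store so that the total cost of storing and fetching them is small. When the agents act independently, a natural protocol lets one agent at a time revise its cache by a noisy best response. Etesami \cite{etesami} showed that, for suitable player costs, this protocol is the Glauber dynamics of the Gibbs distribution proportional to $e^{-\beta\Phi}$, where $\Phi$ is the total cost. A larger $\beta$ gives better allocations in equilibrium, but equilibrium may take longer to reach. The main mixing result of \cite{etesami} (Theorem 2 there) is that $O(n\ln\frac n\epsilon)$ steps suffice if $\beta u\le\frac k{6n}$. For a fixed set of resources, that range shrinks to zero as the network grows.

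Our goal is to find the true range. For $k\ge3$, we prove the same mixing bound when $\beta u$ is at most a constant below $e$ (Theorem \ref{thm:fast}), and we show that mixing can be exponentially slow for every fixed $\beta u>4$ (Theorem \ref{thm:slow}). For $k=2$, the two constants are $e/2$ and $2$. Whenever all resources can be stored, that is, $k\le n$, this enlarges the range of \cite{etesami} by a factor of at least $3en/k$. For instances with small pairwise overlaps, we also prove polynomial mixing in the interval between the two constants (Theorem \ref{thm:gap}).

\subsection{Related Work}

Most work on data placement concerns centralized approximation algorithms for metric costs; see \cite{baev,etesami26}. The game studied here comes from \cite{etesami}; see also the conference version \cite{etesami24}. With one resource in demand and one dummy resource, the problem is facility location. Fast mixing for facility location and other submodular models was studied in \cite{rebeschini,gotovos}. The $O(n\ln n)$ bounds in those papers, like that in \cite{etesami}, sum worst-case pairwise influences over all agents. More recent criteria \cite{leake,guo,chenliu} require only that a matrix of worst-case pairwise correlations have largest eigenvalue below one. These conditions do not give a range independent of $n$. For example, take $k=2$ and let all access and placement costs be zero, so that only a missing resource is costly. Any two agents then interact when all the others hold the same resource, and the conditions force $\beta u=O(1/n)$.

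We use several known ideas. Lemma \ref{lem:influence} is a correlation decay recursion in the spirit of \cite{weitz,liulu}; a continuous recursion that also produces the constant $e$ appears in \cite{michelen} for repulsive gases. Lemma \ref{lem:subadd} follows the method of \cite{cms,cs}, which bounds the Lipschitz constant of the logarithm of an extremal function. Lemma \ref{lem:tensor} uses a localization scheme \cite{cheneldan} that weakens the interactions, as does the edge-tilting scheme of \cite{edge}. Theorem \ref{thm:gap} uses the Bochner method \cite{boudou,gobel}, starting from the same expansion as \cite{guo,chenliu}. Instead of bounding each cross term by its worst case, we retain cancellations among all agents that can serve the same request. The warm start in Lemma \ref{lem:warm} is used in a similar way in \cite{wang}. Our lower bound embeds the standard bottleneck of the Ising model on an expander.

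\subsection{Notations}

We write $[n]=\{1,\ldots,n\}$ and $S-i=S\setminus\{i\}$, and $x_{-i}$ is the vector $x$ without coordinate $i$. A \emph{box} is a product of nonempty subsets of $[k]$. A function on a box is \emph{$L$-Lipschitz} if changing one coordinate changes it by at most $L$. For a chain with transition matrix $P$ and stationary distribution $\pi$, let $t_{\rm mix}(\epsilon)=\min\{t:\sup_\mu\|\mu P^t-\pi\|_{TV}<\epsilon\}$, where $\epsilon\in(0,1)$. For $F\ge0$, let $\Ent(F)=\E[F\ln F]-\E[F]\ln\E[F]$. For a random variable $\xi$, the entropy under the conditional law is $\Ent(F|\xi)$, and the chain rule reads
\[
\Ent(F)=\E[\Ent(F|\xi)]+\Ent(\E[F|\xi]).
\]
Conditioning on more information decreases the first term and increases the second.

\section{Problem Formulation and Preliminary Results}

There are $n\ge2$ agents and $k\ge2$ resources. Each agent stores one resource; larger caches can be split into unit caches \cite[Lemma 1]{etesami}. An instance consists of demands $w_j^\ell\ge0$, placement costs $f_i^\ell\ge0$, and access costs $c_{ij}=c_{ji}\ge0$, which are otherwise arbitrary. For an allocation $x\in[k]^n$, let $X^\ell=\{i:x_i=\ell\}$ and $d(j,X^\ell)=\min_{i\in X^\ell}c_{ij}$.

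The dynamics can visit allocations with $X^\ell=\emptyset$, so $d(j,\emptyset)$ must be specified. We let it be an arbitrary finite penalty $D_j\ge\max_ic_{ij}$. A finite value is also needed for $u$ to be finite in \cite{etesami}. The total cost and the cost of player $i$ are
\[
\Phi(x)=\sum_{j,\ell}w_j^\ell d(j,X^\ell)+\sum_if_i^{x_i},\qquad
c_i(x)=\sum_{j,\ell}w_j^\ell\big(d(j,X^\ell)-c_{ij}\big)^++f_i^{x_i},
\]
and $u=\max_{i,x}c_i(x)$. In one step of the Glauber dynamics, a uniformly random player $i$ switches to resource $\ell$ with probability $p_i^\ell(x)\propto e^{-\beta c_i(\ell,x_{-i})}$. The function $\Phi$ is an exact potential for the costs $c_i$ \cite[Lemma 2]{etesami}. Hence $p_i^\ell(x)=\pi(x_i=\ell\,|\,x_{-i})$, where $\pi\propto e^{-\beta\Phi}$, and the chain is reversible with respect to $\pi$.

If agent $i$ becomes the first holder of resource $\ell$, the access costs fall by
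\[
W_i^\ell=\sum_jw_j^\ell(D_j-c_{ij}).
\]
We define the \emph{load} and the \emph{overlap} of the instance by
\[
\Gamma=\max_{i,\ \ell\ne\ell'}\big(W_i^\ell+W_i^{\ell'}\big),\qquad
\Omega=\max_{i\ne i',\ \ell}\ \sum_jw_j^\ell\big(D_j-\max\{c_{ij},c_{i'j}\}\big).
\]
The overlap is the largest saving that two distinct agents offer in common. Neither quantity involves the placement costs. Throughout, we write $g=\beta\Gamma$.

\begin{lemma}\label{lem:u}
We have $\Gamma\le u$ if $k\ge3$, and $\Gamma\le2u$ if $k=2$. If the demands $w_j^\ell$ do not depend on $\ell$, then $\Gamma\le\frac{2u}{k-1}$.
\end{lemma}
\begin{proof}
For all $i$ and $o\in[k]$, we have $u\ge c_i(o,\ldots,o)\ge\sum_{\ell\ne o}W_i^\ell$. All three claims follow.
\end{proof}

\section{A Covering Decomposition for the Data Placement Problem}

A \emph{request} is a pair $(S,\ell)$ with $\emptyset\ne S\subseteq[n]$ and $\ell\in[k]$. Let $y_S^\ell(x)=\1\{S\cap X^\ell=\emptyset\}$ indicate that it is not served, and let $y_\emptyset^\ell=1$. A \emph{covering measure} is a distribution of the form
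\begin{equation}\label{eq:cover}
\mu(x)\propto\prod_i\lambda_i(x_i)\,\exp\Big(-\sum_{S,\ell}a_S^\ell y_S^\ell(x)\Big),\qquad\lambda_i\ge0,\quad a_S^\ell\ge0.
\end{equation}
Its load is $\max_{i,\,\ell\ne\ell'}\sum_{S\ni i}(a_S^\ell+a_S^{\ell'})$. Its support is a box. Conditioning on a smaller box only sets some of the values $\lambda_i(\ell)$ to zero, so it gives a covering measure with the same weights.

\begin{lemma}\label{lem:cover}
The Gibbs distribution $\pi$ is a covering measure whose weights satisfy $\sum_{S\ni i}a_S^\ell=\beta W_i^\ell$ and, for $i\ne i'$, $\sum_{S\ni i,i'}a_S^\ell\le\beta\Omega$. In particular, its load is $g$.
\end{lemma}
\begin{proof}
With $B_j(r)=\{i:c_{ij}\le r\}$, we have $d(j,X^\ell)=\int_0^{D_j}y^\ell_{B_j(r)}(x)\,dr$. Thus \eqref{eq:cover} holds with
\[
\lambda_i(\ell)=e^{-\beta f_i^\ell},\qquad a_S^\ell=\beta\sum_jw_j^\ell\int_0^{D_j}\1\{B_j(r)=S\}\,dr.
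\]
The two sums are evaluated by noting that $i\in B_j(r)$ exactly when $r\ge c_{ij}$.
\end{proof}

From now on, $a_S^\ell$ denotes the weights of $\pi$ unless stated otherwise. The next lemma lets us avoid any dependence on the placement costs in the mixing time.

\begin{lemma}\label{lem:warm}
As $x$ varies, each of $p_i^\ell(x)$ and $p_i^\ell(x)/(1-p_i^\ell(x))$ varies by a factor of at most $e^g$. Moreover, let $t_0=\lceil n\ln\frac{2n}\epsilon\rceil$. From any initial state, the law of the chain at time $t_0$ is within total variation distance $\epsilon/2$ of a distribution $\nu\le e^{gn}\pi$.
\end{lemma}
\begin{proof}
We have $p_i^\ell(x)\propto\lambda_i(\ell)\exp(\sum_{S\ni i}a_S^\ell y_{S-i}^\ell(x))$, and the exponent lies in $[0,\beta W_i^\ell]$. So each ratio $p_i^o/p_i^\ell$ varies by a factor of at most $e^g$. Summing over all $o$, or over $o\ne\ell$, gives the first claim.

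With probability at least $1-\epsilon/2$, every player is selected by time $t_0$. Condition on any selection sequence for which this happens. By considering the last update of each player, the probability of ending at $z$ is at most $\prod_i\max_xp_i^{z_i}(x)$. On the other hand, $\pi(z)=\prod_i\pi(z_i|z_1,\ldots,z_{i-1})\ge\prod_i\min_xp_i^{z_i}(x)$. The second claim follows from the first.
\end{proof}

\section{Fast Mixing of the Glauber Dynamics for General Instances}

We first show that the total influence of one player is bounded independently of $n$. A request with a large set $S$ involves many players, but it matters only when it is not served. The two effects balance at the constant $1/e$.

\begin{lemma}\label{lem:influence}
Let $\mu$ be a covering measure of load at most $g'<e$, let $K=(1-g'/e)^{-1}$, and let $h$ be $L$-Lipschitz on the support of $\mu$. For every $i$ and all $A,A'\subseteq[k]$ for which the conditioning events have positive probability,
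\[
\big|\ln\E_\mu[e^h|x_i\in A]-\ln\E_\mu[e^h|x_i\in A']\big|\le KL.
\]
\end{lemma}
\begin{proof}
In this proof, $a_S^\ell$ denotes the weights of $\mu$. We use induction on the number of players; the case of one player is immediate. By averaging, it suffices to treat $A=\{\ell\}$ and $A'=\{\ell'\}$ with $\ell\ne\ell'$. Let $\nu_0$ and $\nu_1$ be the laws of $x_{-i}$ given $x_i=\ell$ and $x_i=\ell'$, and let $\tilde h=h(\ell,\cdot)$. The quantity to be bounded is at most $L+|\ln\E_{\nu_0}e^{\tilde h}-\ln\E_{\nu_1}e^{\tilde h}|$.

For $t\in[0,1]$, let $\nu_t\propto\nu_0^{1-t}\nu_1^t$. This measure is obtained from $\mu$ by multiplying the weights $a_S^\ell$ and $a_S^{\ell'}$ with $S\ni i$ by $t$ and $1-t$, respectively, and deleting $i$ from all sets. It is therefore a covering measure of load at most $g'$ on fewer players. With $\tilde\nu_t\propto e^{\tilde h}\nu_t$, differentiation gives
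\begin{equation}\label{eq:derivative}
\frac d{dt}\ln\E_{\nu_t}e^{\tilde h}=\sum_{S\ni i}(\E_{\tilde\nu_t}-\E_{\nu_t})\big[a_S^{\ell'}y_{S-i}^{\ell'}-a_S^\ell y_{S-i}^\ell\big].
\end{equation}

We claim that $|\E_{\tilde\nu_t}y_T^o-\E_{\nu_t}y_T^o|\le KL/e$ for all $T$ and $o$. If some player in $T$ holds $o$ with probability one, both expectations vanish. Players that never hold $o$ can be removed from $T$. List the remaining players as $j_1,\ldots,j_m$. Then $\E_{\nu_t}y_T^o=\prod_sq_s$, where
\[
q_s=\nu_t\big(x_{j_s}\ne o\,\big|\,x_{j_1}\ne o,\ldots,x_{j_{s-1}}\ne o\big)\in(0,1).
\]
Define $\tilde q_s$ from $\tilde\nu_t$ in the same way. Writing $\E'$ for expectation under $\nu_t$ conditioned on $x_{j_1}\ne o,\ldots,x_{j_{s-1}}\ne o$, we have
\[
\ln\frac{\tilde q_s}{1-\tilde q_s}-\ln\frac{q_s}{1-q_s}=\ln\frac{\E'[e^{\tilde h}|x_{j_s}\ne o]}{\E'[e^{\tilde h}|x_{j_s}=o]}\in[-KL,KL]
\]
by the induction hypothesis. As a function of the variables $\ln\frac{q_s}{1-q_s}$, the product $Q=\prod_sq_s$ has a gradient whose $\ell_1$ norm is everywhere
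\begin{equation}\label{eq:oneovere}
Q\sum_s(1-q_s)\le Q\ln\frac1Q\le\frac1e.
\end{equation}
The claim follows from the mean value theorem. Thus \eqref{eq:derivative} is at most $g'KL/e$ in absolute value, and $L+g'KL/e=KL$.
\end{proof}

Next, we bound the information gained by observing which players serve a request.

\begin{lemma}\label{lem:subadd}
Let $\xi_S^\ell(x)=S\cap X^\ell$, and let $a_S^\ell$ be the weights of $\pi$. For every covering measure $\mu$ on $[k]^n$ of load at most $g'<e$ and every $F\ge0$,
\[
\sum_{S,\ell}a_S^\ell\Ent_\mu\big(\E_\mu[F|\xi_S^\ell]\big)\le\frac g{1-g'/e}\Ent_\mu(F).
\]
\end{lemma}
\begin{proof}
Let $K=(1-g'/e)^{-1}$ and fix $\Lambda>gK$. Among nonnegative functions on the support of $\mu$ with mean one, let $F$ maximize
\[
J(F)=\sum_{S,\ell}a_S^\ell\Ent\big(\E[F|\xi_S^\ell]\big)-\Lambda\Ent(F).
\]
It suffices to show that $F\equiv1$, because then $J\le0$ and we can let $\Lambda\downarrow gK$. We will use the following observation twice. If $x$ and $x'$ differ only at player $i$, then $\xi_S^\ell(x)\ne\xi_S^\ell(x')$ requires $i\in S$ and $\ell\in\{x_i,x_i'\}$. Such requests have total weight at most $g$.

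Suppose that $F$ has a zero. Since the support is a box, it contains $x,x'$ that differ at one player and satisfy $F(x)=0<F(x')$. Let $g_0$ be the total weight of the requests with $\E[F|\xi_S^\ell](x)=0$. Each of them distinguishes $x$ from $x'$, so $g_0\le g<\Lambda$. Replacing $F$ by $(1-\eta)F+\eta\1_{\{x\}}/\mu(x)$ changes $J$ by $(\Lambda-g_0)\eta\ln\frac1\eta+O(\eta)$. This is positive for small $\eta$, a contradiction.

Thus $F>0$, and the first-order optimality condition is
\begin{equation}\label{eq:EL}
\Lambda\ln F=\sum_{S,\ell}a_S^\ell\ln\E[F|\xi_S^\ell]+\text{constant}.
\end{equation}
Let $L$ be the least Lipschitz constant of $\ln F$. Take $x,x'$ that differ only at $i$, and a request $(S,\ell)$ that distinguishes them. Condition $\mu$ on the box $\{\xi_{S-i}^\ell=\xi_{S-i}^\ell(x)\}$. The values of $\E[F|\xi_S^\ell]$ at $x$ and $x'$ are the means of $F$ under the further conditions that player $i$ does or does not hold $\ell$. By Lemma \ref{lem:influence}, their logarithms differ by at most $KL$. Now \eqref{eq:EL} gives $\Lambda L\le gKL$, so $L=0$.
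\end{proof}

By revealing served requests at a small rate, we can remove all the interactions and arrive at a product measure. Lemma \ref{lem:subadd} controls the entropy lost on the way.

\begin{lemma}\label{lem:tensor}
If $g<e$, then every $F\ge0$ satisfies
\begin{equation}\label{eq:AT}
\Ent_\pi(F)\le C\sum_i\E_\pi[\Ent_\pi(F|x_{-i})]
\end{equation}
with $C=(1-g/e)^{-e}$.
\end{lemma}
\begin{proof}
Fix a large integer $N$. For $t=0,\ldots,N$, let $\mathcal C_t$ consist of the measures obtained from $\pi$ by multiplying all weights by $t/N$ and conditioning on a box. Their loads are at most $tg/N$. The measures in $\mathcal C_0$ are products, so they satisfy \eqref{eq:AT} with constant $C_0=1$ by the classical tensorization of entropy. Suppose that all measures in $\mathcal C_{t-1}$ satisfy it with constant $C_{t-1}$, and let $x\sim\mu\in\mathcal C_t$.

Mark each request with probability $1-e^{-a_S^\ell/N}$, independently of the other requests and of $x$. Let $\omega'$ list the marked requests together with their values $\xi_S^\ell(x)$. Let $\omega$ be the sublist in which these values are nonempty. The allocations consistent with $\omega$ form a box $B_\omega$. For $x\in B_\omega$,
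\[
\mathbb P(\omega|x)=\prod_{(S,\ell)\in\omega}\big(1-e^{-a_S^\ell/N}\big)\prod_{(S,\ell)\notin\omega}e^{-a_S^\ell(1-y_S^\ell(x))/N}\ \propto\ \exp\Big(\frac1N\sum_{S,\ell}a_S^\ell y_S^\ell(x)\Big),
\]
where we used that $y_S^\ell=0$ on $B_\omega$ for the requests in $\omega$. Hence the law of $x$ given $\omega$ belongs to $\mathcal C_{t-1}$, and
\[
\E[\Ent(F|\omega)]\le C_{t-1}\sum_i\E[\Ent(F|x_{-i},\omega)]\le C_{t-1}\sum_i\E[\Ent(F|x_{-i})].
\]

For the other term of the chain rule, we have $\Ent(\E[F|\omega])\le\Ent(\E[F|\omega'])$. Since the marked set $\mathcal M$ is independent of $x$, the latter is the average over $\mathcal M$ of $\Ent_\mu(\E_\mu[F|\xi_S^\ell,(S,\ell)\in\mathcal M])$. The empty set contributes zero. Sets with at least two requests have total probability at most $\bar a^2/N^2$, where $\bar a=\sum_{S,\ell}a_S^\ell$, and each has entropy term at most $\Ent_\mu(F)$. Applying Lemma \ref{lem:subadd} to the singletons, we obtain
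\[
\Ent(\E[F|\omega])\le\theta_t\Ent_\mu(F),\qquad\theta_t=\frac1N\cdot\frac g{1-tg/(eN)}+\frac{\bar a^2}{N^2}.
\]
By the chain rule, we may take $C_t=C_{t-1}/(1-\theta_t)$. Finally, $\pi\in\mathcal C_N$, and as $N\to\infty$,
\[
C_N\to\exp\Big(\int_0^1\frac{g\,ds}{1-sg/e}\Big)=(1-g/e)^{-e}.
\]
\end{proof}

\begin{theorem}\label{thm:fast}
For every instance and every $\beta\ge0$ with $\beta\Gamma<e$,
\[
t_{\rm mix}(\epsilon)\le\Big\lceil n\ln\frac{2n}\epsilon\Big\rceil+\Big\lceil\Big(1-\frac{\beta\Gamma}e\Big)^{-e}n\ln\frac{8n}{\epsilon^2}\Big\rceil.
\]
In particular, for any fixed $b<e$, we have $t_{\rm mix}(\epsilon)=O(n\ln\frac n\epsilon)$ if $k\ge3$ and $\beta u\le b$, or if $k=2$ and $\beta u\le b/2$. When the demands do not depend on the resource, $\beta u\le b(k-1)/2$ suffices.
\end{theorem}
\begin{proof}
If $F$ is the density of the current law with respect to $\pi$, the density after one step is $PF=\frac1n\sum_i\E[F|x_{-i}]$. Convexity, the chain rule, and \eqref{eq:AT} give
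\[
\Ent(PF)\le\frac1n\sum_i\Ent(\E[F|x_{-i}])\le\Big(1-\frac1{Cn}\Big)\Ent(F).
\]
The distribution $\nu$ of Lemma \ref{lem:warm} has relative entropy at most $gn<4n$. By Pinsker's inequality, $\|\nu P^t-\pi\|_{TV}^2<2ne^{-t/(Cn)}\le\epsilon^2/4$ once $t\ge Cn\ln\frac{8n}{\epsilon^2}$. This proves the bound, and the remaining statements follow from Lemma \ref{lem:u}.
\end{proof}

\section{Polynomial Mixing up to the Threshold for Small Overlaps}

To go beyond $e$, we use the fact that the interaction created by a single request is positive semidefinite apart from a diagonal term. In this section, $g<4$, and $\delta>0$ is an upper bound on $\beta\Omega$. All constants hidden in $O(\cdot)$ are absolute.

Let $L_iF=F-\E_\pi[F|x_{-i}]$, so that $L_i$ is an orthogonal projection on $L^2(\pi)$ and $P=I-\frac1n\sum_iL_i$. For a fixed real function $F$, define the following functions of $x_{-i}$:
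\[
r_i^\ell=\frac{p_i^\ell}{1-p_i^\ell},\qquad\varphi_i^\ell=F(\ell,x_{-i})-\E_\pi[F|x_{-i}],\qquad V_i^\ell=r_i^\ell(\varphi_i^\ell)^2.
\]
Let $U^\ell$ be the set of players $i$ with $r_i^\ell(x)<15$ for some $x$. By Lemma \ref{lem:warm}, $r_i^\ell\le15e^4$ everywhere if $i\in U^\ell$. Otherwise, $r_i^\ell\ge15$ everywhere. For $i\ne j$, let
\[
H_{ij}^\ell=\1\{i,j\in U^\ell\}\Big(\varphi_i^\ell\varphi_j^\ell+\tfrac18(1+r_i^\ell)(\varphi_i^\ell)^2+\tfrac18(1+r_j^\ell)(\varphi_j^\ell)^2\Big).
\]

\subsection{An Estimate for Two Players}

\begin{lemma}\label{lem:pair}
There are absolute constants $\delta_0,C'>0$ such that, if $\delta\le\delta_0$ and $i\ne j$, then
\[
\langle L_iF,L_jF\rangle_\pi\ge\sum_\ell\sum_{S\ni i,j}a_S^\ell\,\E_\pi\Big[y_S^\ell r_i^\ell r_j^\ell H_{ij}^\ell-\big(\tfrac18+C'\delta\big)y_{S-i-j}^\ell\big(\1\{x_j=\ell\}V_i^\ell+\1\{x_i=\ell\}V_j^\ell\big)\Big].
\]
\end{lemma}
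\begin{proof}
We prove the inequality conditionally on the resources of all other players. By \eqref{eq:cover}, the conditional law of $(x_i,x_j)$ has the form
\begin{equation}\label{eq:twosite}
\nu(o,o')=\alpha(o)\alpha'(o')e^{-G^o\1\{o=o'\}},\qquad G^\ell=\sum_{S\ni i,j}a_S^\ell y_{S-i-j}^\ell\in[0,\delta],
\end{equation}
with positive functions $\alpha,\alpha'$. Expectations in this proof are under $\nu$. Subtract a constant so that $\E F=0$, and put
\[
v(x_i)=\E[F|x_i],\qquad v'(x_j)=\E[F|x_j],\qquad\psi=F-v-v'.
\]
Then $\varphi_i^\ell=v(\ell)+\psi(\ell,x_j)$ and $\varphi_j^\ell=v'(\ell)+\psi(x_i,\ell)$. Denote their values at $(\ell,\ell)$ by $s_\ell$ and $t_\ell$, and let $\kappa_\ell=\nu(\ell,\ell)$. Also let
\begin{align*}
M_\ell&=\E\big[\psi^2(\1\{x_i=\ell\}+\1\{x_j=\ell\})\big],\\
T_\ell&=\E\big[\1\{x_i\ne\ell,x_j\ne\ell\}\,r_i^\ell r_j^\ell H_{ij}^\ell\big],\\
N_\ell&=\E\big[\1\{x_j=\ell\}V_i^\ell+\1\{x_i=\ell\}V_j^\ell\big]=\kappa_\ell\big((1+r_i^\ell)s_\ell^2+(1+r_j^\ell)t_\ell^2\big),
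\end{align*}
where the odds in the last expression are evaluated at $(\ell,\ell)$. We have to show that
\begin{equation}\label{eq:goal}
\E[L_iF\,L_jF]\ge\sum_\ell G^\ell\Big(T_\ell-\big(\tfrac18+C'\delta\big)N_\ell\Big).
\end{equation}
Fix $\eta\in[\delta,1]$, to be chosen later. We proceed in three steps.

{\bf I) Expanding the cross term:} We have $L_iF=F-v'$ and $L_jF=F-v$. Expanding and using $\E[Fv]=\E v^2$ and $\E[Fv']=\E v'^2$ gives
\[
\E[L_iF\,L_jF]=\E\psi^2-\E[vv'].
\]
Let $\tau_\ell=(e^{G^\ell}-1)\kappa_\ell=(1+O(\delta))G^\ell\kappa_\ell$ and $\tau=\sum_\ell\tau_\ell=O(\delta)$. Adding mass $\tau_\ell$ to $\nu$ at each point $(\ell,\ell)$ gives the product $\alpha\otimes\alpha'$, whose total mass is $1+\tau$. Since $\E v=\E v'=0$, it follows that
\[
\E[vv']+\sum_\ell\tau_\ell v(\ell)v'(\ell)=\frac{\big(\sum_\ell\tau_\ell v(\ell)\big)\big(\sum_\ell\tau_\ell v'(\ell)\big)}{1+\tau}\le\frac\tau2\sum_\ell\tau_\ell\big(v(\ell)^2+v'(\ell)^2\big).
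\]
Substitute $v(\ell)=s_\ell-\psi(\ell,\ell)$ and $v'(\ell)=t_\ell-\psi(\ell,\ell)$. Using $2|zz'|\le\eta z^2+z'^2/\eta$, together with $\kappa_\ell(s_\ell^2+t_\ell^2)\le N_\ell$ and $\kappa_\ell\psi(\ell,\ell)^2\le M_\ell$, we get
\begin{equation}\label{eq:stepone}
\E[L_iF\,L_jF]\ge\E\psi^2+\sum_\ell G^\ell\big(\kappa_\ell s_\ell t_\ell-O(\eta)N_\ell-O(1/\eta)M_\ell\big).
\end{equation}

{\bf II) Passing to allocations in which neither player holds $\ell$:} We claim that
\begin{equation}\label{eq:steptwo}
T_\ell\le\kappa_\ell s_\ell t_\ell+\tfrac18N_\ell+O(\eta)N_\ell+O(1/\eta)M_\ell.
\end{equation}
If $i$ or $j$ is outside $U^\ell$, then $T_\ell=0$ and $(1+r_i^\ell)(1+r_j^\ell)\ge16$. The AM--GM inequality gives $\frac18N_\ell\ge\kappa_\ell|s_\ell t_\ell|$, which proves \eqref{eq:steptwo}.

Now let $i,j\in U^\ell$, so that both odds are $O(1)$. For $o,o'\ne\ell$, let $\sigma(o,o')=\nu(o,o')r_i^\ell(o')r_j^\ell(o)$, so that $T_\ell=\sum\sigma H_{ij}^\ell$. By \eqref{eq:twosite}, $r_i^\ell$ is always within a factor $e^\delta$ of $\alpha(\ell)/\sum_{o\ne\ell}\alpha(o)$, and similarly for $r_j^\ell$. Hence $\sigma$ has total mass $(1+O(\delta))\kappa_\ell$. Moreover, $\sum_{o\ne\ell}\nu(o,o')r_i^\ell(o')=\nu(\ell,o')$, so the second marginal of $\sigma$ is $O(\nu(\ell,o'))$. Likewise, its first marginal is $O(\nu(o,\ell))$. Since $\varphi_i^\ell-s_\ell=\psi(\ell,o')-\psi(\ell,\ell)$ and $\varphi_j^\ell-t_\ell=\psi(o,\ell)-\psi(\ell,\ell)$, these bounds imply
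\[
\sum\sigma\,\big((\varphi_i^\ell-s_\ell)^2+(\varphi_j^\ell-t_\ell)^2\big)=O(M_\ell).
\]
The coefficients of the quadratic form $H_{ij}^\ell$ are $O(1)$ and vary by $O(\delta)$. Therefore, pointwise,
\[
H_{ij}^\ell\le H_{ij}^\ell(\ell,\ell)+O(\eta)(s_\ell^2+t_\ell^2)+O(1/\eta)\big((\varphi_i^\ell-s_\ell)^2+(\varphi_j^\ell-t_\ell)^2\big).
\]
Sum this against $\sigma$. Because $\kappa_\ell H_{ij}^\ell(\ell,\ell)=\kappa_\ell s_\ell t_\ell+\frac18N_\ell$, which is at most $N_\ell$ in absolute value, we obtain \eqref{eq:steptwo}.

{\bf III) Absorbing the error:} By \eqref{eq:stepone} and \eqref{eq:steptwo}, there is an absolute constant $c\ge1$ such that
\[
\E[L_iF\,L_jF]\ge\E\psi^2-\frac c\eta\sum_\ell G^\ell M_\ell+\sum_\ell G^\ell\Big(T_\ell-\big(\tfrac18+c\eta\big)N_\ell\Big).
\]
We have $\sum_\ell G^\ell M_\ell\le2\delta\,\E\psi^2$. Taking $\delta_0=1/(2c)$ and $\eta=2c\delta$ proves \eqref{eq:goal} with $C'=2c^2$.
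\end{proof}

\subsection{Bounding the Spectral Gap}

\begin{theorem}\label{thm:gap}
There is an absolute constant $C_*$ with the following property. If
\[
\gamma:=1-\frac{\beta\Gamma}4-C_*\beta\Omega>0,
\]
then the Glauber dynamics have spectral gap at least $\gamma/n$, and
\[
t_{\rm mix}(\epsilon)\le\Big\lceil n\ln\frac{2n}\epsilon\Big\rceil+\Big\lceil\frac n\gamma\Big(2n+\ln\frac1\epsilon\Big)\Big\rceil.
\]
\end{theorem}
\begin{proof}
Let $C_*=\max\{8C',1/\delta_0\}$. Then $g<4$ and $\beta\Omega<\delta_0$, so Lemma \ref{lem:pair} applies with any $\delta\in(\beta\Omega,\delta_0]$. We sum it over ordered pairs $i\ne j$ and collect the coefficient of one weight $a_S^\ell$.

Apply Lemma \ref{lem:quadratic} of the appendix, at each allocation, to the players in $S\cap U^\ell$ with $r_i=r_i^\ell$ and $z_i=r_i^\ell\varphi_i^\ell$. With all sums over $S\cap U^\ell$ and $R=\sum_ir_i$, it gives
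\[
\sum_{i\ne j}r_ir_jH_{ij}^\ell=\sum_{i\ne j}z_iz_j+\frac14\sum_i(1+r_i)(R-r_i)V_i^\ell\ge-\frac14\sum_i(1+r_i)V_i^\ell.
\]
Also $\E_\pi[y_S^\ell(1+r_i^\ell)V_i^\ell]=\E_\pi[y_{S-i}^\ell V_i^\ell]$, because $(1-p_i^\ell)(1+r_i^\ell)=1$. Thus the coefficient of $a_S^\ell$ is at least
\[
-\big(\tfrac14+2C'\delta\big)\sum_{i\in S}\E_\pi\Big[V_i^\ell\Big(y_{S-i}^\ell+\sum_{j\in S-i}y_{S-i-j}^\ell\1\{x_j=\ell\}\Big)\Big].
\]
The factor multiplying $V_i^\ell$ is the indicator that at most one player in $S-i$ holds $\ell$, so it is at most one. By Lemma \ref{lem:cover}, and then Lemma \ref{lem:projection} applied conditionally on $x_{-i}$,
\[
\sum_{i\ne j}\langle L_iF,L_jF\rangle_\pi\ge-\big(\tfrac14+2C'\delta\big)\sum_{i,\ell}\beta W_i^\ell\,\E_\pi V_i^\ell\ge-\big(\tfrac14+2C'\delta\big)g\sum_i\|L_iF\|_\pi^2.
\]
Let $\mathcal L=\sum_iL_i$. Adding the diagonal terms and letting $\delta\downarrow\beta\Omega$, we get
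\[
\|\mathcal LF\|_\pi^2\ge\gamma\sum_i\|L_iF\|_\pi^2=\gamma\langle F,\mathcal LF\rangle_\pi.
\]
Hence every nonzero eigenvalue of $\mathcal L$ is at least $\gamma$. The chain is irreducible, so its gap is at least $\gamma/n$.

As an average of projections, $P$ has no negative eigenvalues. For the distribution $\nu$ of Lemma \ref{lem:warm}, we have $\|\nu/\pi-1\|_\pi^2\le e^{gn}<e^{4n}$. Therefore $\|\nu P^t-\pi\|_{TV}<\frac12e^{2n-\gamma t/n}$, which gives the mixing bound.
\end{proof}

\section{Slow Mixing above the Threshold}

We now show that the constant $4$ in Theorem \ref{thm:gap} cannot be increased, and that the first two ranges for $\beta u$ in Theorem \ref{thm:fast} cannot be enlarged by a factor greater than $4/e$.

\begin{theorem}\label{thm:slow}
Fix $k\ge2$, $\beta>0$, $b>4$, and $\delta>0$. There is a sequence of instances with $n\to\infty$, $\beta\Gamma=b$, and $t_{\rm mix}(1/4)\ge e^{cn}$, where $c>0$ does not depend on $n$. The sequence can be chosen to satisfy either one of the following conditions:
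\begin{itemize}
\item[(a)] $\beta u=b$ if $k\ge3$, and $\beta u=b/2$ if $k=2$;
\item[(b)] $\beta\Omega\le\delta$.
\end{itemize}
\end{theorem}
\begin{proof}
For every $\Delta\ge3$, there are arbitrarily large simple $\Delta$-regular bipartite graphs whose biadjacency matrices have second singular value at most $2\sqrt\Delta$ \cite{mss}. Take such a graph with edge set $E$ and $m$ vertices on each side; the constant $\Delta$ is chosen below.

{\bf I) The instances:} Create one agent for each edge and a group of $s$ agents for each vertex, so that $n=(\Delta+2s)m$. The access cost between an edge agent and a member of the group of either of its endpoints is $0$. All other access costs, including $c_{ii}$, equal $1$, and $D_j=1$. Only edge agents have demands, and their placement costs are zero. Let $z_v=\frac12$ if no agent in group $v$ holds resource $1$, and $z_v=-\frac12$ otherwise. We choose the remaining parameters so that the law of $z$ under $\pi$ is proportional to
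\begin{equation}\label{eq:ising}
\exp\Big(-\frac b\Delta\sum_{vv'\in E}z_vz_{v'}\Big).
\end{equation}

For (a) with $k=2$, take $s=1$, zero placement costs, and demand $\frac b{2\beta\Delta}$ for each resource at each edge agent. An edge pays exactly when its endpoints hold the same resource, and the indicator of that event is $2z_vz_{v'}+\frac12$. This gives \eqref{eq:ising}, with $\beta\Gamma=b$ and $\beta u=b/2$.

In all other cases, each edge agent has demand $\frac b{\beta\Delta}$ for resource $1$ and no other demand, so $\beta\Gamma=b$. Each group member has placement cost $f$ for resource $1$ and $f'$ for the others. The total access cost, multiplied by $\beta$, is
\[
\frac b\Delta\sum_{vv'\in E}\big(z_v+\tfrac12\big)\big(z_{v'}+\tfrac12\big)=\frac b\Delta\sum_{vv'\in E}z_vz_{v'}+\frac b2\sum_vz_v+\text{constant}.
\]
Summing over the allocations within each group, we see that \eqref{eq:ising} holds if
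\begin{equation}\label{eq:balance}
\Big(1+\frac{e^{-\beta(f-f')}}{k-1}\Big)^s=1+e^{-b/2}.
\end{equation}
For (b), take $s=1$ and any $f,f'\ge0$ that solve \eqref{eq:balance}. Then $\beta\Omega=b/\Delta\le\delta$ for large $\Delta$.

For (a) with $k\ge3$, take $f'=0$ and the least $s\ge1$ with $(1+\frac1{k-1})^s\ge1+e^{-b/2}$. At $f=0$, the left side of \eqref{eq:balance} is at least the right side. At $f=b/\beta$, it is smaller. This is clear for $s=1$, and for $s\ge2$ it follows from
\[
\Big(1+\frac{e^{-b}}{k-1}\Big)^s\le\Big(1+\frac1{k-1}\Big)^{s/2}\le\Big(1+\frac1{k-1}\Big)^{s-1}<1+e^{-b/2}.
\]
So some $f\in[0,b/\beta]$ solves \eqref{eq:balance}. A group member pays $f$ when it holds resource $1$ and at most $b/\beta$ otherwise, while edge agents have $c_i\equiv0$. With Lemma \ref{lem:u}, this gives $\beta u=b$.

{\bf II) The bottleneck:} Let $\bar z_1,\bar z_2$ be the averages of $z$ on the two sides. The singular value bound gives
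\[
\Big|\frac1\Delta\sum_{vv'\in E}z_vz_{v'}-m\bar z_1\bar z_2\Big|\le\frac m{2\sqrt\Delta}.
\]
Thus the total weight \eqref{eq:ising} of the set $\{\bar z_1=\bar z_2\}$ is at most $4^me^{bm/(2\sqrt\Delta)}$. Let $h(t)=\ln2-2t^2+O(t^4)$ be the entropy of a Bernoulli variable with mean $\frac12+t$. Since $b>4$, there are $t\in(0,\frac12)$ and $c'>0$ with $2h(t)+bt^2=\ln4+3c'$. Round $t$ to the nearest attainable average $t_m$. By Stirling's formula, the set $\{\bar z_1=-\bar z_2=t_m\}$ has weight at least $4^m\exp(3c'm-\frac{bm}{2\sqrt\Delta}-o(m))$. Choose $\Delta$ so large that $b/\sqrt\Delta\le c'$. Then $\pi(\bar z_1=\bar z_2)\le e^{-c'm}$ for large $m$.

Let $A=\{\bar z_1>\bar z_2\}$. The symmetry $z\mapsto-z$ of \eqref{eq:ising} gives $\frac13\le\pi(A)\le\frac12$ for large $m$. One step changes the integer $m(\bar z_1-\bar z_2)$ by at most one, so the chain can leave $A$ only by entering $\{\bar z_1=\bar z_2\}$. Hence the stationary flow $Q=\sum_{x\in A,x'\notin A}\pi(x)P_{xx'}$ is at most $e^{-c'm}$. The bottleneck bound $t_{\rm mix}(1/4)\ge\pi(A)/(4Q)$, valid when $\pi(A)\le\frac12$ \cite[Section 7.2]{levin}, gives $t_{\rm mix}(1/4)\ge e^{c'm}/12$. Since $n/m$ is constant, the proof is complete.
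\end{proof}

\section{Conclusions}

We showed that the Glauber dynamics for non-metric data placement with finite penalties mix in $O(n\ln\frac n\epsilon)$ steps whenever $\beta\Gamma$ stays below $e$ by a fixed margin, for any number of agents and any placement costs. Mixing can be exponentially slow as soon as $\beta\Gamma>4$. In the limit of small overlaps, $4$ is the exact threshold for polynomial mixing. We did not settle the interval $e\le\beta\Gamma\le4$ for instances with large overlaps. For small overlaps and fixed $\beta\Gamma\in[e,4)$, our spectral gap has the optimal order $1/n$, but our mixing bound is quadratic in $n$. Whether $O(n\ln\frac n\epsilon)$ steps suffice for all instances with fixed $\beta\Gamma<4$ remains open.

\section*{Appendix I}

\begin{lemma}\label{lem:quadratic}
Let $r_1,\ldots,r_m>0$ and $R=\sum_ir_i$. For all real $z_1,\ldots,z_m$,
\[
\sum_{i\ne j}z_iz_j+\sum_ib_iz_i^2\ge0,\qquad\text{where }b_i=\frac{(1+r_i)(1+R-r_i)}{4r_i}
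\]
and the first sum is over ordered pairs.
\end{lemma}
\begin{proof}
We may assume that $m\ge2$ and that $r_1$ is the largest $r_i$. Let $\rho=R-r_1$ and $Z=\sum_{i>1}z_i$. Minimizing over $z_1$ shows that the expression is at least
\[
\sum_{i>1}(b_i-1)z_i^2-(1/b_1-1)Z^2.
\]
For $i>1$, we have $R-r_i\ge r_i$ and hence $b_i\ge1$. This settles the case $b_1\ge1$.

Suppose that $b_1<1$, and let $B=(1+r_1)(1+\rho)\ge4\sqrt{r_1\rho}$. Since $Z^2\le\rho\sum_{i>1}z_i^2/r_i$, it suffices to show that $4\rho(1/b_1-1)\le4r_i(b_i-1)$ for $i>1$, that is,
\[
\frac{16r_1\rho}B-4\rho\le(1+r_i)(1+R-r_i)-4r_i.
\]
For fixed $R$, the right side is concave in $r_i\in[0,\rho]$, with endpoint values $1+R$ and $B-4\rho$. The left side is at most each of these, because $16r_1\rho/B\le4\sqrt{r_1\rho}\le\min\{B,\,r_1+4\rho\}$.
\end{proof}

\begin{lemma}\label{lem:projection}
Let $p$ be a positive probability vector on $[k]$, and let $\omega_\ell\ge0$ satisfy $\omega_\ell+\omega_{\ell'}\le g$ for $\ell\ne\ell'$. If $\sum_\ell p_\ell\varphi_\ell=0$, then
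\[
\sum_\ell\omega_\ell\frac{p_\ell}{1-p_\ell}\varphi_\ell^2\le g\sum_\ell p_\ell\varphi_\ell^2.
\]
\end{lemma}
\begin{proof}
Let $o\sim p$, and let $\Pi_\ell$ be conditional expectation given $\1\{o=\ell\}$. The left side equals $\langle\varphi,\Pi\varphi\rangle_p$ for the self-adjoint operator $\Pi=\sum_\ell\omega_\ell\Pi_\ell$, which preserves mean-zero functions. Let $\varphi$ be a mean-zero eigenfunction with eigenvalue $\theta$, attaining its maximum at $\ell$ and its minimum at $\ell'$. Then
\[
\theta(\varphi_\ell-\varphi_{\ell'})=\omega_\ell\big(\varphi_\ell-\E[\varphi_o|o\ne\ell]\big)+\omega_{\ell'}\big(\E[\varphi_o|o\ne\ell']-\varphi_{\ell'}\big)\le g(\varphi_\ell-\varphi_{\ell'}),
\]
so $\theta\le g$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{etesami} S.~R. Etesami, ``Distributed computation for the non-metric data placement problem using Glauber dynamics and auctions,'' arXiv:2210.07461, 2022.
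\bibitem{baev} I.~Baev, R.~Rajaraman, and C.~Swamy, ``Approximation algorithms for data placement problems,'' \emph{SIAM Journal on Computing}, vol.~38, no.~4, pp. 1411--1429, 2008.
\bibitem{etesami26} S.~R. Etesami, ``An improved $(1+2e)$-approximation algorithm for metric data placement,'' arXiv:2611.13224, 2026.
\bibitem{etesami24} S.~R. Etesami, ``Distributed data placement and content delivery in web caches with non-metric access costs,'' in \emph{Proc. ACM Web Conference}, 2024.
\bibitem{rebeschini} P.~Rebeschini and A.~Karbasi, ``Fast mixing for discrete point processes,'' in \emph{Proc. COLT}, 2015.
\bibitem{gotovos} A.~Gotovos, S.~H. Hassani, and A.~Krause, ``Sampling from probabilistic submodular models,'' in \emph{Advances in Neural Information Processing Systems}, 2015.
\bibitem{leake} J.~Leake and S.~Oveis Gharan, ``Trickle-down theorems via C-Lorentzian polynomials II: Pairwise spectral influence and improved Dobrushin's condition,'' arXiv:2510.06549, 2025.
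\bibitem{guo} H.~Guo and X.~Zhang, ``Approximating spin systems on planar graphs,'' arXiv:2608.06172, 2026.
\bibitem{chenliu} X.~Chen and K.~Liu, ``Spectral gap of down-up walks via trickle-down: A simplified and sharpened analysis,'' arXiv:2609.19514, 2026.
\bibitem{weitz} D.~Weitz, ``Counting independent sets up to the tree threshold,'' in \emph{Proc. STOC}, 2006.
\bibitem{liulu} J.~Liu and P.~Lu, ``FPTAS for counting monotone CNF,'' in \emph{Proc. SODA}, 2015.
\bibitem{michelen} M.~Michelen and W.~Perkins, ``Analyticity for classical gasses via recursion,'' \emph{Communications in Mathematical Physics}, vol.~399, 2023.
\bibitem{cms} P.~Caputo, F.~M\"unch, and J.~Salez, ``Entropy and curvature: Beyond the Peres--Tetali conjecture,'' arXiv:2401.17148, 2024.
\bibitem{cs} P.~Caputo and J.~Salez, ``Entropy factorization via curvature,'' arXiv:2407.13457, 2024.
\bibitem{cheneldan} Y.~Chen and R.~Eldan, ``Localization schemes: A framework for proving mixing bounds for Markov chains,'' in \emph{Proc. FOCS}, 2022.
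\bibitem{edge} X.~Chen, Z.~Ju, T.~Miao, Y.~Yin, and X.~Zhang, ``Edge-tilting field dynamics: Rapid mixing at the uniqueness threshold and optimal mixing for Swendsen--Wang dynamics,'' arXiv:2604.10525, 2026.
\bibitem{boudou} A.-S. Boudou, P.~Caputo, P.~Dai Pra, and G.~Posta, ``Spectral gap estimates for interacting particle systems via a Bochner-type identity,'' \emph{Journal of Functional Analysis}, vol.~232, 2006.
\bibitem{gobel} A.~G\"obel, M.~Jenssen, M.~Michelen, M.~Pappik, W.~Perkins, and L.~Schiller, ``A simple proof of rapid mixing on random regular graphs beyond uniqueness,'' arXiv:2606.27545, 2026.
\bibitem{wang} S.~Wang, ``Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$,'' arXiv:2608.22159, 2026.
\bibitem{mss} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, ``Interlacing families I: Bipartite Ramanujan graphs of all degrees,'' \emph{Annals of Mathematics}, vol.~182, pp. 307--325, 2015.
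\bibitem{levin} D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. American Mathematical Society, 2017.
\end{thebibliography}

\end{document}
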